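\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{The Optimal Number of Pseudo-Random Pulses for Detecting Many More Fluctuating Targets than Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A radar that transmits sequences of prime length $N$ has to locate up to $r$ targets at arbitrary points of the $N\times N$ time-frequency grid, where $N\log^7N\le r=o(N^2)$. Each target has a Gaussian amplitude of variance $1/r$, drawn afresh for every pulse, and the white Gaussian noise has power at most $\sigma^2$. We require that the probability of detection tend to one and the expected number of false targets tend to zero. We show that the threshold number of pulses is $(4+o(1))(1+\sigma^2)^2(r/N)^2\log N$. The lower bound holds for every receiver, even if the sequences are chosen adaptively. It is attained, with optimal error exponents, by repeating one explicit pseudo-random sequence: the cubic phase sequence with a single entry set to zero. If that entry is left in place, no number of pulses suffices.
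\end{abstract}

\section{\textbf{Introduction}}

\IEEEPARstart{O}{ne} echo of a pseudo-random sequence of length $N$ reveals almost all of $N^{1-\delta}$ targets, wherever they are, if their amplitudes are random. This was proved by Fish and Gurevich \cite{FG}, who also noted that the method deteriorates when there are $N^{1+\eps}$ targets or more. The time-frequency plane has room for $N^2$ targets, however, and a radar can transmit more than once. This note determines how many transmissions such crowded scenes require.

Let $\Z_N$ be the ring of residues modulo $N$, and let $\mathcal H$ be the space of complex sequences indexed by $\Z_N$, with $\langle f,g\rangle=\sum_n f[n]\overline{g[n]}$. Put $e(t)=\exp(2\pi it/N)$ and $V=\Z_N\times\Z_N$. A point $v=(\tau,\omega)\in V$ acts on $\mathcal H$ by
\[
[\pi(v)f][n]=e(\omega n)f[n-\tau].
\]
Logarithms are natural.

\subsection{\textbf{Model of Radar with Several Pulses}}

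We apply the digital model of \cite{FG,FGHSS} to each of $T$ pulses. The targets occupy a fixed set $X\subset V$. The echo of the $t$-th transmitted sequence $S_t$, $\|S_t\|=1$, is
\begin{equation}\label{model}
R_t=\sum_{v\in X}\alpha_{v,t}\,\pi(v)S_t+\mathcal W_t .
\end{equation}

\textit{Assumption} (\textbf{Fluctuating targets}): The $\alpha_{v,t}$ are independent circular complex Gaussians of variance $1/r$.
\smallskip

\textit{Assumption} (\textbf{White noise}): The $\mathcal W_t[n]$ are circular complex Gaussians of variance $\sigma_0^2/N$, independent of each other and of the $\alpha_{v,t}$.
\smallskip

The first assumption is Swerling's model of pulse-to-pulse fluctuation \cite{Sw}. As in \cite{FG}, the direction of the vector of amplitudes is uniform. For $|X|=r$, its norm fluctuates around one on the scale $r^{-1/2}$, whereas in \cite{FG} it equals one.

A \textit{scene} is a pair $(X,\sigma_0)$ with $1\le|X|\le r$ and $0\le\sigma_0\le\sigma$. The radar knows $r$ and $\sigma$, and nothing else about the scene. A \textit{scheme} chooses each $S_t$ and finally returns a set $\widehat X\subset V$. All its choices may be randomized and may depend on the echoes received so far.

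In asymptotic statements $N\to\infty$ through the primes, $\sigma\ge0$ is fixed, and
\begin{equation}\label{range}
N\log^7N\le r=o(N^2).
\end{equation}

\subsection{\textbf{Objectives of the Paper}}

We keep the criterion of \cite{FG}: for arbitrary positions of the targets, the probability of detection should tend to one and the expected number of false targets should tend to zero. How many pulses does this take, and is it enough to repeat one pseudo-random sequence? Put
\[
T_0=(1+\sigma^2)^2\,(r/N)^2\log N .
\]
In the above model, and in the range (\ref{range}), we prove the following.
\begin{enumerate}
\item Sequences of constant modulus fail, whatever the number of pulses. This includes the classical cubic phase sequence.
\item If one entry of the cubic phase sequence is set to zero, then $(4+\eps)T_0$ repetitions suffice.
\item No scheme succeeds with $(4-\eps)T_0$ pulses.
\end{enumerate}
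We also find the optimal trade-off between the exponents of the two kinds of error. For $\sigma>0$ we determine how the threshold grows when the sequences are required to be closer to constant modulus.

\subsection{\textbf{Earlier Work}}

For one pulse, thresholding with pseudo-random sequences is analyzed in \cite{BCJ,FG}. It is known that the covariance of the echo can identify many more than $N$ targets. See \cite{Ga,PZ} for the estimation of scattering functions, and \cite{PV} for support recovery.

The closest bounds on $T$ concern unstructured random sensing matrices. Fengler, Haghighatshoar, Jung and Caire \cite{FHJC} use one random matrix for all the observations. They recover $N^2$ sources, up to logarithmic factors, provided that $T/r\to\infty$. For comparison, at $r=N^{3/2}$ our $T_0$ is of order $N\log N$. Ramesh, Murthy and Tyagi \cite{RMT} draw a new random matrix for each observation. They find the sample complexity of exact support recovery up to constant factors, and in our notation it has order $(r/N)^2\log N$. Thus the order of $T_0$ is the one that their work suggests. To our knowledge, the sharp constant and exponents, their attainment by one deterministic sequence for all positions, and the lower bound for adaptive sequences are new.

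Our receiver combines three classical operations: integration of squared correlations \cite{Sw}, deconvolution of second order statistics \cite{Ga,PZ}, and a threshold set by order statistics \cite{Ro}. It is well known that zeros of the ambiguity function obstruct the deconvolution, and we claim no novelty for removing them by a perturbation. Our point is that one silent sample removes their entire asymptotic cost. The adaptive lower bound rests on a theorem of Aubrun on randomizing quantum channels \cite{Au}.

\section{\textbf{Notched Sequences and the Integrated Pseudo-Random Method}}

\subsection{\textbf{Ambiguity Function and Ripple}}

The \textit{ambiguity function} of $f,g\in\mathcal H$ is $\A(f,g)[v]=\langle\pi(v)f,g\rangle$. A unit sequence $S$ is $B$-\textit{pseudo-random} (PR) if $|\A(S,S)|\le B/\sqrt N$ away from the origin. The basic example is Alltop's cubic phase sequence $\varphi[n]=e(n^3)/\sqrt N$, for prime $N\ge5$ \cite{Al}. Evaluating a Gauss sum gives
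\begin{equation}\label{alltop}
|\A(\varphi,\varphi)[p,q]|=
\begin{cases}
N^{-1/2},& p\ne0,\\
0,& p=0,\ q\neq0.
\end{cases}
\end{equation}

\begin{definition}[\textbf{Ripple}]
For a unit sequence $S$, put $\rho_S[n]=N|S[n]|^2-1$. The \textit{ripple} of $S$ is the Euclidean norm $\|\rho_S\|$.
\end{definition}

The ripple vanishes exactly when $S$ has constant modulus.

\subsection{\textbf{Notched Sequences}}

For a fixed depth $0<\gamma\le1$ we define the unit sequence
\begin{equation}\label{notch}
\varphi_\gamma[n]=\frac1{\sqrt{N-\gamma}}\cdot
\begin{cases}
e(n^3),& n\ne0,\\
\sqrt{1-\gamma},& n=0.
\end{cases}
\end{equation}
Its ripple is $\gamma\sqrt{N(N-1)}/(N-\gamma)=\gamma+o(1)$. Replacing $\varphi$ by $\varphi_\gamma$ changes the normalization by a factor $1+O(1/N)$, and otherwise affects at most two terms of a correlation sum. Hence, uniformly for $u\ne0$,
\begin{equation}\label{close}
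\begin{aligned}
\A(\varphi_\gamma,\varphi_\gamma)[u]&=\A(\varphi,\varphi)[u]+O(1/N),\\
\A(\varphi,\varphi_\gamma)[u]&=\A(\varphi,\varphi)[u]+O(1/N).
\end{aligned}
\end{equation}
In particular, $\varphi_\gamma$ is $(1+o(1))$-pseudo-random.

\subsection{\textbf{Integrated PR Method}}

The radar sends $S=\varphi_\gamma$ in every pulse and accumulates
\[
Y[v]=\frac1T\sum_{t=1}^T|\A(S,R_t)[v]|^2,\quad
G[\tau]=\frac1T\sum_{t=1}^T|R_t[\tau]|^2 .
\]
For $v=(\tau,\omega)$ and $u=(p,q)$ write $[v,u]=\tau q-\omega p$, and expand $Y[v]=\sum_u\widehat Y[u]\,e([v,u])$. Let $\overline G$ be the average of $G$ over $\Z_N$. We define
\begin{align}
Z[v]&=r\sum_{u=(p,q),\ p\ne0}\frac{\widehat Y[u]\,e([v,u])}{N|\A(S,S)[u]|^2},\label{defZ}\\
U[\tau]&=\frac r\gamma\,\bigl(\overline G-G[\tau]\bigr).\label{defU}
\end{align}
The denominators in (\ref{defZ}) are $1+O(N^{-1/2})$, and $Z$ is real. The function $Z$ compares points that have the same delay. The function $U$ measures the dip in received power that the notch causes at each delay.

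\begin{algorithm}
\underline{\textbf{Integrated Pseudo-Random Method}}\smallskip

\textbf{Input:} Echoes $R_1,\dots,R_T$ of $\varphi_\gamma$, the number $r$, and a threshold $0<\theta<1$.

\textbf{Output:} A set $\widehat X\subset V$.\smallskip

Compute $Z$ and $U$. Then, for each $\tau\in\Z_N$:
\begin{enumerate}
\item Find a shortest closed interval containing at least $N/3$ of the numbers $Z[\tau,\omega]$, $\omega\in\Z_N$. Let $m[\tau]$ be its left endpoint.
\item Set $b[\tau]=1$ if $U[\tau]+m[\tau]\ge\theta$, and $b[\tau]=0$ otherwise.
\item Put $(\tau,\omega)$ in $\widehat X$ if $Z[\tau,\omega]-m[\tau]+b[\tau]\ge\theta$.
\end{enumerate}
\end{algorithm}

We refer to this scheme as the \textbf{integrated PR method with parameters $(\gamma,\theta)$}. With the fast Fourier transform it takes $O(N^2\log N)$ operations per pulse, as does the method of \cite{FG}.

\section{\textbf{Performance of the Integrated PR Method}}

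We take the two performance measures of \cite{FG} in the worst case over all scenes:
\[
P_D=\inf_{(X,\sigma_0)}\frac{\E|\widehat X\cap X|}{|X|},\qquad
E_{FT}=\sup_{(X,\sigma_0)}\E|\widehat X\setminus X| .
\]
An elementary observation shows that pseudo-randomness alone does not suffice.

\begin{proposition}[\textbf{Constant modulus}]\label{flat}
Let $r\ge N$, $\sigma\ge0$ and $T\ge1$. A scheme that transmits only sequences of constant modulus satisfies $E_{FT}\ge(N^2-N)P_D$.
\end{proposition}

From now on we fix $c>0$ and write
\begin{equation}\label{pulses}
T=(c+o(1))\,T_0,\qquad \kappa=c\gamma^2/2 .
\end{equation}
Our main results are the next two theorems.

\begin{theorem}[\textbf{Performance}]\label{upper}
Assume (\ref{range}) and (\ref{pulses}), and fix $0<\gamma\le1$, $0<\theta<1$. The integrated PR method with parameters $(\gamma,\theta)$ satisfies
\[
E_{FT}\le N^{2-\kappa\theta^2+o(1)},\quad
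1-P_D\le N^{-\kappa(1-\theta)^2+o(1)} .
\]
In particular, if $c>4/\gamma^2$ and $\sqrt{2/\kappa}<\theta<1$, then $P_D\to1$ and $E_{FT}\to0$.
\end{theorem}

\begin{theorem}[\textbf{Optimality}]\label{lower}
Assume (\ref{range}) and (\ref{pulses}), and consider one of two cases:
\begin{enumerate}
\item $\gamma=1$, and the scheme is arbitrary;
\item $0<\gamma<1$, $\sigma>0$, and the scheme transmits only sequences of ripple at most $\gamma+o(1)$.
\end{enumerate}
Suppose that $E_{FT}\le N^{2-\kappa\theta^2+o(1)}$ for a fixed $\theta>0$. If $\theta\le1$, then
\[
1-P_D\ge N^{-\kappa(1-\theta)^2-o(1)} .
\]
If $\theta>1$, then $P_D\to0$. In particular, if $c<4/\gamma^2$ and $E_{FT}$ is bounded, then $P_D\to0$.
\end{theorem}

\begin{remark}[\textbf{Finding every target}]
Let $r=N^a$ with $1<a<2$, let $\gamma=1$, and suppose that $c>2(\sqrt2+\sqrt a)^2$. Some $\theta\in(0,1)$ then satisfies $\kappa\theta^2>2$ and $\kappa(1-\theta)^2>a$. By Theorem \ref{upper}, the method returns exactly $X$ with probability tending to one.
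\end{remark}

\section{\textbf{Conclusions}}

For fluctuating targets in the range (\ref{range}), the threshold is $4T_0$ pulses, and it is reached by repeating $\varphi_1$. Adapting the sequence to the echoes improves neither the threshold nor the error exponents. The cost $4(r/N)^2\log N$ remains when there is no noise at all, so it comes from the interference between targets. For $\sigma>0$, limiting the ripple to $\gamma<1$ multiplies the threshold by $\gamma^{-2}$. One silent sample therefore supplies exactly the amount of ripple that optimality requires.

The lower bounds use the fact that the radar is not told the exact number of targets or, in Case 2, the exact noise power. We have not determined the threshold for $r$ of order $N$ or of order $N^2$.

\section{\textbf{Proofs of the Theorems}}

We first describe the idea. Let $f[\tau]$ be the fraction of the line $\{\tau\}\times\Z_N$ that is occupied by targets. On this line the mean of $Z$ is $1-f[\tau]$ at a target and $-f[\tau]$ elsewhere, and the mean of $U[\tau]$ is close to $f[\tau]$. Thresholding $Z+U$ would add the errors of the two statistics and lose a constant factor. Instead, $m[\tau]$ locates one of the two levels of $Z$ very reliably, and $U[\tau]$ only has to decide which level it is. For $\gamma=1$ this decision has the same error exponents as the decision about a single target.

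For the lower bound, we show that a random set of targets acts as white noise for all transmitted sequences at once. Deciding about one more target is then equally hard whatever the radar sends.

We use the notation
\[
\nu=\frac{1+\sigma^2}N,\qquad s=\frac1{r\nu},
\]
so that $s\to0$ and $Ts^2=(c+o(1))\log N$. Let $\Pi_v$ be the orthogonal projection onto the span of $\pi(v)S$. The echo of $S$ is a centered circular Gaussian vector with covariance
\begin{equation}\label{cov}
\Sigma=\Sigma(S)=\frac1r\sum_{v\in X}\Pi_v+\frac{\sigma_0^2}N I .
\end{equation}
By orthogonality of characters,
\begin{equation}\label{line}
\sum_{\omega\in\Z_N}\Pi_{(\tau,\omega)}=I+\diag\bigl(\rho_S[n-\tau]\bigr)_{n\in\Z_N}.
\end{equation}
We write $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm.

We need four lemmata, whose proofs are given in Section \ref{lemmata}. The first two concern the integrated PR method. Their estimates are uniform in the scene and in $\tau,\omega$.

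\begin{lemma}[\textbf{Signal and error}]\label{signal}
We have
\begin{align*}
Z[\tau,\omega]&=1_X[\tau,\omega]-f[\tau]+\xi[\tau,\omega],\\
U[\tau]&=f[\tau]+o(1)+\zeta[\tau],
\end{align*}
where the $o(1)$ is deterministic and, for fixed $y>0$ and either sign,
\begin{align*}
P(\pm\xi[\tau,\omega]\ge y)&\le N^{-cy^2/2+o(1)},\\
P(\pm\zeta[\tau]\ge y)&\le N^{-c\gamma^2y^2/2+o(1)} .
\end{align*}
\end{lemma}

\begin{lemma}[\textbf{Reference level}]\label{level}
Fix $\eps,C>0$. For large $N$ and each $\tau$, with probability at least $1-N^{-C}$ there is $j\in\{0,1\}$ such that
\[
|m[\tau]-(j-f[\tau])|\le3\eps .
\]
\end{lemma}

\begin{lemma}[\textbf{Simultaneous whitening}]\label{white}
Let $X$ be a uniformly random $r$-element subset of $V$. With probability $1-o(1)$, the operator inequality
\[
\sum_{v\in X}\Pi_v\ge(1-o(1))\frac rN\,I
\]
holds for all unit sequences $S$ simultaneously.
\end{lemma}

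\begin{lemma}[\textbf{Two scenes}]\label{two}
Consider a scheme and two scenes, with probability laws $P_0,P_1$ and covariances $\Sigma_0(S),\Sigma_1(S)$. Suppose that, uniformly over the sequences $S$ that the scheme may send,
\begin{gather*}
\Sigma_0(S),\,\Sigma_1(S)\ge(1-o(1))\nu I,\\
\|\Sigma_1(S)-\Sigma_0(S)\|_\HS\le(\gamma+o(1))/r .
\end{gather*}
Let $A$ be an event determined by $\widehat X$, with $P_0(A)\le N^{-\kappa\theta^2+o(1)}$. If $\theta>1$, then $P_1(A)=o(1)$. If $0<\theta\le1$, then $P_1(A^c)\ge N^{-\kappa(1-\theta)^2-o(1)}$. The conclusions are uniform when the hypotheses are.
\end{lemma}

\begin{proof}[\textbf{Proof of Proposition \ref{flat}}]
Take the $N$ scenes $(\{\tau\}\times\Z_N,\sigma)$. By (\ref{cov}) and (\ref{line}), they give the same covariance for every sequence of constant modulus. Hence $\widehat X$ has the same law in all of them. Averaging over $\tau$ gives $P_D\le\E|\widehat X|/N^2$ and $E_{FT}\ge(1-1/N)\E|\widehat X|$.
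\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{upper}}]
Fix $\eps>0$ with $4\eps<\min(\theta,1-\theta)$, a scene, and a point $v=(\tau,\omega)$. Apply Lemma \ref{signal}, and Lemma \ref{level} with $C=\kappa$. For large $N$, outside an event of probability at most $N^{-\kappa}$, some $j\in\{0,1\}$ satisfies
\begin{align}
|U[\tau]+m[\tau]-j-\zeta[\tau]|&\le4\eps,\label{e1}\\
|Z[v]-m[\tau]+j-1_X[v]-\xi[v]|&\le3\eps.\label{e2}
\end{align}
We work outside this event.
\smallskip

\textbf{(A)} \textit{False targets.} Suppose that $v\in\widehat X\setminus X$. If $b[\tau]\le j$, then (\ref{e2}) gives $\xi[v]\ge\theta-3\eps$. Otherwise $b[\tau]=1$ and $j=0$, and (\ref{e1}) gives $\zeta[\tau]\ge\theta-4\eps$. Since $\kappa\le c/2$, Lemma \ref{signal} shows that each $v\notin X$ is returned with probability at most
\[
N^{-\kappa(\theta-4\eps)^2+o(1)} .
\]

\textbf{(B)} \textit{Missed targets.} Suppose that $v\in X\setminus\widehat X$. If $b[\tau]\ge j$, then (\ref{e2}) gives $-\xi[v]\ge1-\theta-3\eps$. Otherwise $b[\tau]=0$ and $j=1$, and (\ref{e1}) gives $-\zeta[\tau]\ge1-\theta-4\eps$. So each $v\in X$ is missed with probability at most
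\[
N^{-\kappa(1-\theta-4\eps)^2+o(1)} .
\]

Sum the first bound over $v\notin X$ and average the second over $v\in X$. The theorem follows because $\eps$ can be taken arbitrarily small.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
We construct two random scenes, with target sets $X_0,X_1$, and a random point $v$, such that:
\begin{itemize}
\item[(a)] given $X_1$, the point $v$ is uniform in $X_1$;
\item[(b)] given $X_0$, the point $v$ is uniform in $V\setminus X_0$;
\item[(c)] with probability $1-o(1)$, the two covariances satisfy the hypotheses of Lemma \ref{two}.
\end{itemize}
\smallskip

\textbf{Case 1.} Choose a uniform $r$-element set $X_1$ and a uniform $v\in X_1$. Put $X_0=X_1\setminus\{v\}$, and give both scenes noise power $\sigma^2$. Properties (a) and (b) hold by symmetry. The difference $\Sigma_1-\Sigma_0=\Pi_v/r$ has Hilbert--Schmidt norm $1/r=o(\nu)$. Therefore (c) follows from Lemma \ref{white}.
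\smallskip

\textbf{Case 2.} Let $k=\lfloor r/N\rfloor$, so that $k\to\infty$. Choose a uniform $k$-element set $K\subset\Z_N$ and a uniform $v=(\tau,\omega)\in K\times\Z_N$. Put
\[
X_1=K\times\Z_N,\qquad X_0=(K\setminus\{\tau\})\times\Z_N .
\]
Give $X_0$ noise power $\sigma^2$, and give $X_1$ noise power $\sigma^2-N/r$, which is positive for large $N$. Again (a) and (b) hold by symmetry. The difference between the noise powers cancels the term $I$ in (\ref{line}), so
\[
\Sigma_1(S)-\Sigma_0(S)=\frac1r\diag\bigl(\rho_S[n-\tau]\bigr)_n .
\]
This has Hilbert--Schmidt norm at most $(\gamma+o(1))/r=o(\nu)$. The matrix $\Sigma_0(S)$ is diagonal. By the Cauchy--Schwarz inequality its diagonal entries are at least
\[
\frac{k-1-\sqrt k\,\|\rho_S\|}r+\frac{\sigma^2}N=(1-o(1))\nu .
\]
This proves (c).
\smallskip

In both cases let $A$ be the event $v\in\widehat X$. Averaging over the construction, and using (a) and (b), we get
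\[
\E\,P_1(A)\ge P_D,\qquad
\E\,P_0(A)\le\frac{E_{FT}}{N^2-r}\le N^{-\kappa\theta^2+o(1)} .
\]
By Markov's inequality, $P_0(A)$ exceeds $\log N$ times the last bound with probability at most $1/\log N$. Thus Lemma \ref{two} applies with probability $1-o(1)$.

If $\theta>1$, it gives $P_D\le\E\,P_1(A)=o(1)$. If $\theta\le1$, it gives
\[
1-P_D\ge\E\,P_1(A^c)\ge N^{-\kappa(1-\theta)^2-o(1)} .
\]
For the last assertion of the theorem take $\theta=\sqrt{2/\kappa}$, which exceeds one when $c<4/\gamma^2$.
\end{proof}

\section{\textbf{Proofs of Lemmata}}\label{lemmata}

\begin{proof}[\textbf{Proof of Lemma \ref{signal}}]
Let $S=\varphi_\gamma$ and $\widehat\Sigma=T^{-1}\sum_tR_tR_t^*$. Put $x=1_X$, so that $f[\tau]=N^{-1}\sum_\omega x[\tau,\omega]$. About $x$ we use only
\begin{equation}\label{profile}
x\ge0,\qquad \sum_vx[v]\le r,\qquad \max_v x[v]=o(r/N).
\end{equation}
For a Hermitian operator $M$ define the seminorm
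\[
\|M\|_\Sigma=\|\Sigma^{1/2}M\Sigma^{1/2}\|_\HS .
\]

\textbf{Step 1.} \textit{A tail bound.} Let $L,y>0$ be fixed. We claim that if $\|M\|_\Sigma\le(L+o(1))/s$, then
\begin{equation}\label{tail}
P\bigl(\tr(M(\widehat\Sigma-\Sigma))\ge y\bigr)\le N^{-cy^2/(2L^2)+o(1)} .
\end{equation}
This is the usual Chernoff bound for Gaussian quadratic forms. The variable $R_t^*MR_t-\tr(M\Sigma)$ has the law of $\sum_j\lambda_j(g_j-1)$. Here the $g_j$ are independent exponential variables of mean one, and $\sum_j\lambda_j^2=\|M\|_\Sigma^2$. Put $h=ys^2/L^2$. Then $\max_j|h\lambda_j|=O(s)\to0$, so the logarithm of the moment generating function at $h$ is
\[
\sum_j\bigl(-h\lambda_j-\log(1-h\lambda_j)\bigr)\le(1+o(1))\frac{y^2s^2}{2L^2}.
\]
The echoes are independent, and $hy=y^2s^2/L^2$. By Markov's inequality, the probability in (\ref{tail}) is at most $\exp(-(1-o(1))Ts^2y^2/(2L^2))$, as claimed.
\smallskip

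\textbf{Step 2.} \textit{The means.} Define the \textit{symbol} of an operator $M$ by $\widetilde M[u]=\tr(\pi(u)M)$. The operators $\pi(u)^*/\sqrt N$ form an orthonormal basis for the Hilbert--Schmidt inner product. So for Hermitian $M,M'$,
\begin{equation}\label{pars}
\tr(MM')=\frac1N\sum_u\widetilde M[u]\,\overline{\widetilde{M'}[u]} .
\end{equation}
The operator $M_v=\pi(v)M\pi(v)^*$ has symbol $e([v,u])\widetilde M[u]$. In particular, $\Pi_v$ has symbol $e([v,u])a[u]$, where $a=\A(S,S)$.

Let $Q$ be the operator whose symbol at $u=(p,q)$ is $a[u]/(N|a[u]|^2)$ if $p\ne0$, and zero if $p=0$. This symbol is $a$ times a real even function. Hence $Q$ is a real linear combination of the $\Pi_v$, and is Hermitian. Since $Y[v]=\tr(\Pi_v\widehat\Sigma)$, formulas (\ref{defZ}) and (\ref{pars}) give
\[
Z[v]=r\tr(Q_v\widehat\Sigma).
\]
We have $\tr Q_v=0$. For $v=(\tau,\omega)$ and $w=(\tau',\omega')$,
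\[
\tr(Q_v\Pi_w)=\frac1{N^2}\sum_{u:\,p\ne0}e([v-w,u])=1_{v=w}-\frac{1_{\tau=\tau'}}N .
\]
Therefore $\E Z[v]=x[v]-f[\tau]$.

Next, let $\Delta_\tau$ be the projection onto the coordinate $\tau$. Then
\[
U[\tau]=\frac r\gamma\tr\bigl((I/N-\Delta_\tau)\widehat\Sigma\bigr).
\]
By (\ref{notch}) and (\ref{cov}),
\begin{equation}\label{diagonal}
\tr(\Delta_\tau\Sigma)=\frac{\sum_vx[v]-\gamma Nf[\tau]}{r(N-\gamma)}+\frac{\sigma_0^2}N .
\end{equation}
Since $r=o(N^2)$, we obtain
\[
\E U[\tau]=\frac N{N-\gamma}\Bigl(f[\tau]-\frac{\sum_vx[v]}{N^2}\Bigr)=f[\tau]+o(1).
\]
We set $\xi=Z-\E Z$ and $\zeta=U-\E U$.
\smallskip

\textbf{Step 3.} \textit{The variances.} Let $\mu=\tr(\Sigma)/N\le\nu$. The symbol of $\Sigma-\mu I$ vanishes at the origin. Elsewhere it equals $r^{-1}a[u]\sum_vx[v]e([v,u])$, and there $|a[u]|\le2/\sqrt N$ for large $N$. By (\ref{pars}), Parseval's identity on $V$, and (\ref{profile}),
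\begin{equation}\label{hs}
\|\Sigma-\mu I\|_\HS^2\le\frac4{r^2}\sum_vx[v]^2=o(1/N).
\end{equation}
So the operator norm of $\Sigma$ is $o(N^{-1/2})$. Consequently
\begin{equation}\label{small}
\|M\|_\HS=O(N^{-1/2})\ \Longrightarrow\ \|M\|_\Sigma=o(\nu).
\end{equation}

Let $\Phi$ be the projection onto the span of $\varphi$. By (\ref{alltop}) and (\ref{close}), the symbol of $Q-(\Phi-I/N)$ vanishes for $p=0$ and is $O(1/N)$ for $p\ne0$. Also $\|I/N\|_\HS=N^{-1/2}$. Thus $\|Q-\Phi\|_\HS=O(N^{-1/2})$, and (\ref{small}) gives
\begin{equation}\label{QPhi}
\|Q_v-\Phi_v\|_\Sigma=o(\nu).
\end{equation}
As $\Phi_v$ is a projection of rank one, $\|\Phi_v\|_\Sigma=\tr(\Phi_v\Sigma)$. By (\ref{alltop}), (\ref{close}) and (\ref{profile}),
\begin{align}
\|\Phi_v\|_\Sigma&=\frac1r\sum_wx[w]\,|\A(\varphi,S)[v-w]|^2+\frac{\sigma_0^2}N\notag\\
&\le\frac{x[v]}r+\frac{1+o(1)+\sigma^2}N=(1+o(1))\nu .\label{Phi}
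\end{align}
Hence $\|rQ_v\|_\Sigma\le(1+o(1))/s$.

In the same way, (\ref{diagonal}) gives $\|\Delta_\tau\|_\Sigma\le(1+o(1))\nu$, and (\ref{small}) gives $\|I/N\|_\Sigma=o(\nu)$. So the operator defining $U[\tau]$ has seminorm at most $(1/|\gamma|+o(1))/s$. Applying (\ref{tail}) to these operators and to their negatives proves the lemma.
\end{proof}

\begin{remark}[\textbf{Unequal powers}]
The proof just given is valid for every fixed $\gamma<0$, which corresponds to an amplified entry in (\ref{notch}). It is also valid for amplitudes of arbitrary variances $x[v]/r$ that satisfy (\ref{profile}). Suppose that $x\ge1$ on $X$ and $x=0$ elsewhere, and return the points where $Z[\tau,\omega]+U[\tau]\ge\theta$. If $\xi+\zeta\ge y$, then $\xi\ge y|\gamma|/(1+|\gamma|)$ or $\zeta\ge y/(1+|\gamma|)$, and similarly for the opposite sign. Hence the two bounds of Theorem \ref{upper} hold for this receiver, with $\kappa$ replaced by $c\gamma^2/(2(1+|\gamma|)^2)$. So every $c>4$ is still sufficient, once $|\gamma|$ is large enough.
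\end{remark}

\begin{proof}[\textbf{Proof of Lemma \ref{level}}]
Fix $\tau$, and call $\omega$ \textit{bad} if $|\xi[\tau,\omega]|>\eps$. We first show that, with probability at least $1-N^{-C}$, fewer than $N/3$ frequencies are bad.

The vectors $\psi_\omega=\pi(\tau,\omega)\varphi$ form an orthonormal basis. Put $d_{\omega\omega'}=|\langle\Sigma\psi_\omega,\psi_{\omega'}\rangle|^2$. By (\ref{Phi}) and (\ref{hs}),
\[
d_{\omega\omega}\le(1+o(1))\nu^2,\qquad\sum_{\omega\ne\omega'}d_{\omega\omega'}=o(1/N).
\]
Fix an integer $k>8C/(c\eps^2)$. Call a $k$-element set $J\subset\Z_N$ \textit{separated} if the sum of $d_{\omega\omega'}$ over distinct $\omega,\omega'\in J$ is at most $\nu^2$. The average of this sum over all $J$ is $o(N^{-3})$. So a fraction $1-o(1)$ of the sets $J$ are separated.

For a separated $J$ and any signs $\epsilon_\omega$,
\begin{align*}
\Bigl\|\sum_{\omega\in J}\epsilon_\omega\Phi_{(\tau,\omega)}\Bigr\|_\Sigma^2
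&=\sum_{\omega,\omega'\in J}\epsilon_\omega\epsilon_{\omega'}d_{\omega\omega'}\\
&\le(k+1+o(1))\nu^2 .
\end{align*}
By (\ref{QPhi}), the operator $r\sum_{\omega\in J}\epsilon_\omega Q_{(\tau,\omega)}$ then has seminorm at most $2\sqrt k/s$ for large $N$. If every element of $J$ is bad, then $\sum_{\omega\in J}\epsilon_\omega\xi[\tau,\omega]\ge k\eps$ for some choice of signs. By (\ref{tail}), this has probability at most $2^kN^{-ck\eps^2/8+o(1)}$.

Suppose that at least $N/3$ frequencies are bad. Then a fraction at least $3^{-k}-o(1)\ge4^{-k}$ of all the sets $J$ are both separated and entirely bad. By Markov's inequality, this happens with probability at most $8^kN^{-ck\eps^2/8+o(1)}$. That is less than $N^{-C}$ for large $N$.

Now suppose that fewer than $N/3$ frequencies are bad. For every other $\omega$, the number $Z[\tau,\omega]$ is within $\eps$ of $-f[\tau]$ or of $1-f[\tau]$. One of these two levels accounts for at least $N/3$ frequencies. Hence the interval chosen by the method has length at most $2\eps$. It contains at least $N/3$ of the numbers, so it contains $Z[\tau,\omega]$ for some $\omega$ that is not bad. Its left endpoint is therefore within $3\eps$ of one of the two levels.
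\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{white}}]
We use the following theorem of Aubrun \cite{Au}; see also \cite{LM}, in the case of $1$-designs.
\smallskip

\textit{There is an absolute constant $C_0$ with the following property. Let $D_1,\dots,D_r$ be independent, identically distributed unitary $N\times N$ matrices such that $\E\,D_1MD_1^*=\tr(M)I/N$ for all $M$. If $0<\eps<1$ and $r\ge C_0\eps^{-2}N\log^6N$, then with probability at least $1/2$ every unit vector $S$ satisfies, in operator norm,}
\[
\Bigl\|\frac1r\sum_{i=1}^rD_iSS^*D_i^*-\frac IN\Bigr\|\le\frac\eps N .
\]

The hypothesis holds for $D_i=\pi(v_i)$, where the $v_i$ are independent and uniform in $V$. By (\ref{range}) we may take $\eps=(C_0/\log N)^{1/2}$. It remains to improve the probability and to remove repetitions among the $v_i$.

For $z:V\to[0,\infty)$ put
\[
F(z)=\min_{\|S\|=\|g\|=1}\ \sum_vz[v]\,|\langle\pi(v)S,g\rangle|^2 .
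\]
This is a concave function of $z$. Let $z[v]$ count the indices $i$ with $v_i=v$. Then $F(z)\ge(1-\eps)r/N$ with probability at least $1/2$.

Replace one $v_i$ by an independent copy $v_i'$. This increases $F$ by at most $|\langle\pi(v_i')S,g\rangle|^2$, where $(S,g)$ is a minimizer for the original sample. That quantity lies in $[0,1]$ and has conditional mean $1/N$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} bounds the variance of $F(z)$ by the sum, over $i$, of the mean squares of the positive parts of these increments. So the variance is at most $r/N$. Since $r/N\to\infty$, it follows that
\[
\E F(z)\ge(1-o(1))\,r/N .
\]

We pass to sampling without replacement as in \cite{Ho}. Complete the support of $z$, uniformly at random, to an $r$-element set $X$. By symmetry, $X$ is uniform and $\E(z\,|\,X)=1_X$. Jensen's inequality gives $\E F(1_X)\ge\E F(z)$. On the other hand, $F(1_X)\le r/N$ always holds, because $\sum_{v\in X}\Pi_v$ has trace $r$. Markov's inequality for $r/N-F(1_X)$ completes the proof.
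\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{two}}]
We use a standard change of measure. For $0\le\lambda\le1$, let $P_\lambda$ be the law of a run of the scheme in which the echo of $S$ is a centered circular Gaussian vector with covariance
\[
\Sigma_\lambda(S)=(1-\lambda)\Sigma_0(S)+\lambda\Sigma_1(S)\ge(1-o(1))\nu I .
\]
Fix $\lambda,\lambda'\in[0,1]$ and $\beta>1$. The likelihood ratio $\Lambda=dP_\lambda/dP_{\lambda'}$ is a product of $T$ Gaussian likelihood ratios, one for each pulse.

Condition on the randomness of the scheme and on the earlier echoes. This determines $S_t$. Let $y_j$ be the eigenvalues of $\Sigma_{\lambda'}^{-1/2}(\Sigma_\lambda-\Sigma_{\lambda'})\Sigma_{\lambda'}^{-1/2}$ at $S_t$. By the hypotheses,
\[
\sum_jy_j^2\le(1+o(1))(\lambda-\lambda')^2\gamma^2s^2\to0 .
\]
Under $P_{\lambda'}$, the conditional $\beta$-th moment of the $t$-th factor of $\Lambda$ is
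\[
\prod_j\frac{(1+y_j)^{1-\beta}}{1-(\beta-1)y_j}
=\exp\Bigl(\frac{\beta(\beta-1)+o(1)}2\sum_jy_j^2\Bigr).
\]
These estimates do not depend on the past. Taking conditional expectations successively, we get
\[
\E_{\lambda'}\Lambda^\beta\le N^{\beta(\beta-1)\kappa(\lambda-\lambda')^2+o(1)} .
\]
By H\"older's inequality, every event $A'$ satisfies
\begin{equation}\label{holder}
P_\lambda(A')^{\beta/(\beta-1)}\le N^{\beta\kappa(\lambda-\lambda')^2+o(1)}\,P_{\lambda'}(A').
\end{equation}

Let $\lambda\in[0,1]$ satisfy $\lambda<\theta$, and choose $\beta>1$ with $\beta\lambda^2<\theta^2$. Then (\ref{holder}), with $\lambda'=0$ and $A'=A$, gives $P_\lambda(A)\to0$. If $\theta>1$ we take $\lambda=1$, which proves the first claim.

If $\theta\le1$, we have $P_\lambda(A^c)\to1$ for each $0\le\lambda<\theta$. Now (\ref{holder}), with $\lambda'=1$ and $A'=A^c$, gives
\[
P_1(A^c)\ge N^{-\beta\kappa(1-\lambda)^2-o(1)} .
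\]
Letting $\beta\downarrow1$ and $\lambda\uparrow\theta$ proves the second claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Al} W. O. Alltop, Complex sequences with low periodic correlations. \textit{IEEE Trans. Inform. Theory} 26 (1980).

\bibitem{Au} G. Aubrun, On almost randomizing channels with a short Kraus decomposition. \textit{Comm. Math. Phys.} 288 (2009).

\bibitem{BCJ} W. U. Bajwa, R. Calderbank, and S. Jafarpour, Why Gabor frames? Two fundamental measures of coherence and their role in model selection. arXiv:1006.0719 (2010).

\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \textit{Concentration Inequalities}. Oxford University Press (2013).

\bibitem{FHJC} A. Fengler, S. Haghighatshoar, P. Jung, and G. Caire, Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver. \textit{IEEE Trans. Inform. Theory} 67 (2021).

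\bibitem{FG} A. Fish and S. Gurevich, Performance estimates of the pseudo-random method for radar detection. arXiv:1404.6862 (2014).

\bibitem{FGHSS} A. Fish, S. Gurevich, R. Hadani, A. Sayeed, and O. Schwartz, Delay-Doppler channel estimation with almost linear complexity. arXiv:1208.4405 (2012).

\bibitem{Ga} N. T. Gaarder, Scattering function estimation. \textit{IEEE Trans. Inform. Theory} 14 (1968).

\bibitem{Ho} W. Hoeffding, Probability inequalities for sums of bounded random variables. \textit{J. Amer. Statist. Assoc.} 58 (1963).

\bibitem{LM} C. Lancien and C. Majenz, Weak approximate unitary designs and applications to quantum encryption. \textit{Quantum} 4 (2020).

\bibitem{PV} P. Pal and P. P. Vaidyanathan, Pushing the limits of sparse support recovery using correlation information. \textit{IEEE Trans. Signal Process.} 63 (2015).

\bibitem{PZ} G. E. Pfander and P. Zheltov, Estimation of overspread scattering functions. \textit{IEEE Trans. Signal Process.} 63 (2015).

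\bibitem{RMT} L. Ramesh, C. R. Murthy, and H. Tyagi, Sample-measurement tradeoff in support recovery under a subgaussian prior. \textit{IEEE Trans. Inform. Theory} 67 (2021).

\bibitem{Ro} H. Rohling, Radar CFAR thresholding in clutter and multiple target situations. \textit{IEEE Trans. Aerosp. Electron. Syst.} 19 (1983).

\bibitem{Sw} P. Swerling, Probability of detection for fluctuating targets. \textit{IRE Trans. Inform. Theory} 6 (1960).

\end{thebibliography}

\end{document}
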